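\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Interpolation by Strongly Quasiconvex Functions:\\ No Finiteness Principle in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Hadjisavvas and Lara derived a new three-point inequality from the definition of strong quasiconvexity. We show that, in dimension at least two, there is no end to such strengthenings. For every $N\geq4$ and $M\geq1$ we give data on $N$ points of the plane that have no strongly quasiconvex interpolant with modulus $2$, although every proper subset has a smooth one with modulus $2M$. The same happens when gradients are prescribed too. On the line, three points suffice for finite data, up to a factor $2$ in the modulus. In inner product spaces, we give an explicit inequality, with no bound on the number of points, that determines within a factor $60$ the best modulus with which finitely many values extend to the convex hull.

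\medskip

\noindent{\small \emph{Keywords}: Strong quasiconvexity; Interpolation conditions; Finiteness principle}

\medskip

\noindent \textbf{Mathematics Subject Classification:} 26B25; 90C26.
\end{abstract}

\section{Introduction}

Let $C$ be a convex subset of a real normed space $X$. Following Polyak \cite{P}, one calls $h:C\to\mathbb{R}$ strongly quasiconvex with modulus $\gamma>0$ when
\begin{equation}\label{def}
h(z)\leq\max\{h(x),h(y)\}-\frac{\gamma}{2}t(1-t)\|y-x\|^2
\end{equation}
for all $x,y\in C$ and $z=x+t(y-x)$, $0<t\leq1$. By inserting many auxiliary points between $z$ and $y$, Hadjisavvas and Lara \cite[Theorem 4]{HL} obtained a second relation between the same three values:
\begin{equation}\label{HL}
h(x)\leq h(z)~\Longrightarrow~h(z)\leq h(y)-\frac{\gamma}{4}(1-t^2)\|y-x\|^2.
\end{equation}
From it they deduced first-order characterizations, which lose a factor $\frac12$ in the modulus as in \cite{VNC}, and quadratic growth with constant $\frac\gamma4$ (see also \cite{NS}).

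These constants are now understood. The factor $\frac12$ was removed by Bao and Nam \cite{BN} for differentiable functions, and by Matos Ascona et al.\ \cite{MHSL} for functions continuous along segments. The constant $\frac\gamma4$ is optimal \cite[Remark 3.2]{MHSL}.

These results do not say whether the \emph{inequality} \eqref{HL} is the best one can get. Other choices of auxiliary points might give stronger relations between three values, or new relations between four or more. This matters whenever $h$ is known at finitely many points only, as in the analysis of an algorithm. A list of valid inequalities can no longer be improved exactly when all finite data that satisfy it come from a strongly quasiconvex function with the given modulus. The list \eqref{def}, \eqref{HL} misses this goal by an unbounded factor.

\begin{example}\label{ex}
Let $0<\tau<1$, $f(-1)=\tau$, $f(0)=0$ and $f(\tau)=\tau^2$. On $\{-1,0,\tau\}$ these data satisfy \eqref{def} and \eqref{HL} with $\gamma=2$. But no extension $h$ to $[-1,\tau]$ has modulus $8\tau$. Indeed, \eqref{def} on $[-1,0]$ would give $h(-\frac12)\leq0$, and then \eqref{def} on $[-\frac12,\tau]$ would give $h(0)\leq\tau^2-2\tau^2<0$.
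\end{example}

For the neighbouring classes, inequalities with boundedly many points are enough. By Carath\'eodory's theorem, finitely many values in $\mathbb{R}^n$ extend quasiconvexly to the convex hull as soon as any $n+2$ of them do. The same is true of strong convexity with a given modulus. For smooth strongly convex functions with prescribed gradients, two points suffice \cite{THG}. This fact underlies exact performance estimation, and it has prompted the study of interpolation conditions for other classes \cite{RH,ZG}. Statements of this type are called finiteness principles. In Whitney's extension problem such a principle holds if one accepts a constant loss in the norm \cite{F}, although the loss cannot be made arbitrarily small \cite{FK}.

We prove that strong quasiconvexity has no finiteness principle in $\mathbb{R}^n$, $n\geq2$, \emph{whatever constant loss is accepted}, with or without gradients (Theorem \ref{main}). Two positive results delimit this failure. On the line, a sharper form of \eqref{HL} suffices for finite data, up to a factor $2$ (Theorem \ref{line}). In an inner product space, a Jensen-type inequality with a logarithmic weight is necessary and sufficient for extension to the convex hull, up to a factor $60$, for data bounded below on a bounded set (Theorem \ref{complete}). We know of no earlier work on this interpolation problem. Extension of quasiconvex functions from convex bodies, a different question, is studied in \cite{DV}.

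\section{Preliminaries}

We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. The space $\mathbb{R}^n$ carries the Euclidean norm, and ``$h$ has modulus $\gamma$'' means that \eqref{def} holds. This property is preserved by finite maxima, and by composition with any $\varphi$ such that $\varphi(c)-c$ is nondecreasing.

We shall use \eqref{HL} in the following equivalent form, which needs no continuity.

\begin{theorem}[{\cite[Theorem 4]{HL}}]
If $h:C\to\mathbb{R}$ has modulus $\gamma$, then for $x,y\in C$ and $0<t\leq1$,
\begin{equation}\label{HL2}
h(x+t(y-x))\leq\max\Big\{h(x),\,h(y)-\frac\gamma4(1-t^2)\|y-x\|^2\Big\}.
\end{equation}
\end{theorem}

The first lemma bounds the speed at which sublevel sets advance past a supporting hyperplane. On the line, Bao and Nam \cite[Lemma 3.1]{BN} follow the endpoints of sublevel intervals in a similar spirit.

\begin{lemma}\label{speed}
Let $P\neq\{0\}$ be the convex hull of a finite subset of $X$, with $0\in P$. Let $h:P\to\mathbb{R}$ have modulus $2$, with $h(0)=0$.
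\begin{enumerate}
\item[$(a)$] There is a nonzero linear functional $\ell$ on the span of $P$ such that $\ell(y)\leq0$ whenever $h(y)\leq0$.
\item[$(b)$] For any such $\ell$, the function $\sigma(a)=\sup\{\ell(y):y\in P,\ h(y)\leq a\}$, $a\geq0$, is bounded and nondecreasing, and $\sigma(0)=0$. Moreover, for $0\leq a<b$ and $z\in P$,
\begin{equation}\label{slope}
\frac{\sigma(b)-\sigma(a)}{b-a}\Big(\|z\|^2-2(h(z)-a)^+\Big)\leq8\sigma(b)+4\ell(z)^-.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ The convex set $\{h<0\}$ does not contain $0$, and the span of $P$ has finite dimension. Hence some $\ell\neq0$ is nonpositive on this set. If $y\neq0$ and $h(y)\leq0$, then $h(y/2)<0$ by \eqref{def}, so $\ell(y)\leq0$.

$(b)$ Only \eqref{slope} needs a proof, and we may assume $\sigma(b)>\sigma(a)$. Suppose first that $h(z)\leq a$. Take $y\in P$ with $h(y)\leq b$ and $\ell(y)>\sigma(a)$, and let $x\in\{0,z\}$. As $\ell(x)\leq\sigma(a)$, there is $\tau\in[0,1[$ with $\ell(x+\tau(y-x))=\sigma(a)$. For $\tau<t\leq1$ we have $h(x+t(y-x))>a\geq h(x)$. Applying \eqref{HL2} and letting $t\downarrow\tau$, we get
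\[
(1-\tau)\|y-x\|^2\leq(1-\tau^2)\|y-x\|^2\leq2(b-a).
\]
Since $\ell(y)-\sigma(a)=(1-\tau)(\ell(y)-\ell(x))$, this gives
\[
(\ell(y)-\sigma(a))\|y-x\|^2\leq2(b-a)\big(\sigma(b)+\ell(x)^-\big).
\]
Add the inequalities for $x=0$ and $x=z$, use $\|z\|^2\leq2\|y\|^2+2\|y-z\|^2$, and take the supremum over $y$. The result is \eqref{slope}.

Now let $h(z)>a$. We may assume that $\|z\|^2-2(h(z)-a)$ is positive, and write it as $t^2\|z\|^2$ with $0<t<1$. Then $h(tz)\leq a$ by \eqref{HL2}, and it is enough to apply the first case to $tz$.
\end{proof}

To build interpolants, we use the familiar description of a quasiconvex function by a family of convex inequalities \cite[Section 3.4]{BV}. Fix $M\geq1$. Let $\mathcal{H}_M$ be the class of functions $h:\mathbb{R}^n\to\mathbb{R}$ defined by an equation $F(x,h(x))=0$, where $F\in C^\infty(\mathbb{R}^n\times\mathbb{R})$ satisfies:
\begin{enumerate}
\item[(F1)] $x\mapsto F(x,c)-\|x\|^2$ is convex for every $c$;
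\item[(F2)] $\partial_cF<0$ everywhere, and $F(x,\cdot)$ maps $\mathbb{R}$ onto $\mathbb{R}$ for every $x$;
\item[(F3)] $-\partial_cF\leq1/M$ wherever $F\leq0$.
\end{enumerate}
If $h$ is the sum of $K\|x\|^2$, $K\geq M$, and an affine function, then $h\in\mathcal{H}_M$, with $F=(h(x)-c)/K$. If $h\in\mathcal{H}_M$ and $\varphi\in C^\infty(\mathbb{R})$ satisfies $\varphi'\geq1$, then $\varphi\circ h\in\mathcal{H}_M$, with $F(x,\varphi^{-1}(c))$ in place of $F$.

\begin{lemma}\label{glue}
$(a)$ Every $h\in\mathcal{H}_M$ is of class $C^\infty$ and has modulus $2M$.

$(b)$ Let $S\subset\mathbb{R}^n$ be finite. For $y\in S$, let $h_y\in\mathcal{H}_M$ be bounded above by a quadratic function, and assume that $h_y(z)<h_z(z)$ for distinct $y,z\in S$. Then some $h\in\mathcal{H}_M$ with Lipschitz gradient coincides with $h_y$ near $y$, for every $y\in S$.
\end{lemma}

\begin{proof}
$(a)$ Smoothness follows from the implicit function theorem. Let $c=\max\{h(x),h(y)\}$ and $z=x+t(y-x)$. Since $F(x,c)\leq0$ and $F(y,c)\leq0$, (F1) gives $F(z,c)\leq-t(1-t)\|y-x\|^2$. Hence $h(z)\leq c$, and $F(z,\cdot)\leq0$ on $[h(z),c]$. By (F3),
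\[
t(1-t)\|y-x\|^2\leq-F(z,c)\leq\frac{c-h(z)}{M}.
\]

$(b)$ Choose $K\geq M$ with $h_y(x)\leq K(1+\|x\|^2)$ for all $x$ and $y$. Add to the family the function $h_\infty(x)=2K\|x\|^2-R$, with $R$ so large that $h_\infty(y)<h_y(y)$ on $S$. Let $F_i$, $i\in S\cup\{\infty\}$, be the defining functions.

We use the regularized maximum (see \cite[Chapter I]{D})
\[
\mu(v)=\int\max_i(v_i+\varepsilon w_i)\prod_i\psi(w_i)\,dw,\qquad0<\varepsilon\leq\tfrac12,
\]
where $\psi$ is an even smooth probability density supported in $[-1,1]$. It is smooth, convex and nondecreasing in each variable, and adding a constant to all the $v_i$ adds that constant to $\mu$. Also $\max_iv_i\leq\mu(v)\leq\max_iv_i+\varepsilon$, and $\mu(v)=v_i$ if $v_i\geq v_j+2\varepsilon$ for all $j\neq i$.

Put $F=\mu((F_i)_i)$. Then $F-\|x\|^2=\mu((F_i-\|x\|^2)_i)$ is convex in $x$. The derivative $\partial_cF$ is a convex combination of the $\partial_cF_i$, and $F\leq0$ forces all $F_i\leq0$. Thus $F$ satisfies (F1)--(F3) and defines some $h\in\mathcal{H}_M$.

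At $(y,h_y(y))$ we have $F_y=0>F_i$ for $i\neq y$. So for small $\varepsilon$, $F=F_y$ near this point, and $h=h_y$ near $y$. Finally, fix a unit vector $e$. For large $\|x\|$ and all $y\in S$ we have $h_y(x\pm e)\leq h_\infty(x)$, whence $F_y(x,h_\infty(x))\leq-1$ by (F1). Therefore $h=h_\infty$ outside a compact set, and $\nabla h$ is Lipschitz.
\end{proof}

\section{Main Results}

We begin with the example.

\begin{theorem}\label{main}
Let $n\geq2$, $N\geq4$ and $M\geq1$.
\begin{enumerate}
\item[$(a)$] There are a set $E\subset\mathbb{R}^n$ of $N$ points and a function $f:E\to\mathbb{R}$ with the following properties. No function with modulus $2$ on $\conv E$ agrees with $f$ on $E$. For every proper subset $S$ of $E$, some $h\in C^\infty(\mathbb{R}^n)$ with Lipschitz gradient and modulus $2M$ agrees with $f$ on $S$.
\item[$(b)$] There are a set $E\subset\mathbb{R}^n$ of $N$ points and maps $f:E\to\mathbb{R}$, $v:E\to\mathbb{R}^n$ with the following properties. No differentiable function $h$ with modulus $2$ on an open convex set containing $E$ satisfies $(h,\nabla h)=(f,v)$ on $E$. For every proper subset $S$ of $E$, some $h\in C^\infty(\mathbb{R}^n)$ with Lipschitz gradient and modulus $2M$ satisfies $(h,\nabla h)=(f,v)$ on $S$.
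\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The data.} Let $m=N-3$ in $(a)$ and $m=N-2$ in $(b)$. Set
\[
\lambda=16M,\qquad\rho=\frac{1}{50\sqrt{M(m+2)}},\qquad L=\frac{32\lambda}{\rho^2},\qquad\delta=e^{-L},
\]
so that $\delta\leq\rho\leq\frac1{50}$. In the plane of the first two coordinates, consider the points
\[
y_0=(0,1),\qquad y_j=(\rho^j,-\delta^j)\quad(1\leq j\leq m),\qquad y_{m+1}=(-\rho^{m+1},-\delta^{m+1}).
\]
Let $q(x)=\lambda(\|x\|^2-\|y_m\|^2)$, and define $f(0)=0$ and $f(y_j)=a_j:=q(y_j)$. Since $\rho^{2j}\leq\|y_j\|^2\leq2\rho^{2j}$, we have $a_0>\dots>a_m=0>a_{m+1}$ and
\begin{equation}\label{aj}
\frac\lambda2\|y_j\|^2\leq a_j\leq2\lambda\rho^{2j}\qquad(0\leq j<m).
\end{equation}
In $(a)$ we take $E=\{0,y_0,\dots,y_{m+1}\}$. In $(b)$ we take $E=\{0,y_0,\dots,y_m\}$, with $v(y_j)=2\lambda y_j$ and $v(0)=\beta e_2$. Here $e_2$ is the second coordinate vector, and $\beta>0$ will be fixed below.

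\medskip
\emph{The whole set has no interpolant.} Suppose that $h$ is an interpolant with modulus $2$, and restrict it to $P=\conv E$. We claim that the functional of Lemma \ref{speed} can be chosen so that
\begin{equation}\label{ell}
\ell(y_0)=1,\qquad\ell(y_j)\geq-2\delta^j\quad(1\leq j\leq m).
\end{equation}
In $(b)$, take $\ell(x)=x_2$. If $h(x)\leq0$, then $h\leq0$ on $[0,x]$, and so $\beta x_2\leq0$, as required.

In $(a)$, let $\ell=(\ell_1,\ell_2)$ be given by Lemma \ref{speed}$(a)$. From $\ell(y_m)\leq0$ and $\ell(y_{m+1})\leq0$ we get
\[
-\ell_2(\delta/\rho)^{m+1}\leq\ell_1\leq\ell_2(\delta/\rho)^m.
\]
As $\ell\neq0$, this forces $\ell_2>0$, and we normalize $\ell_2=1$. Then $\ell_1\geq-(\delta/\rho)^j$ for $j\leq m$, which gives \eqref{ell}.

Fix $1\leq j\leq m$ and put $\omega=\sigma+\delta^j$. For $a_j\leq a<b$, inequality \eqref{slope} with $z=y_j$ yields
\[
\omega(b)-\omega(a)\leq8\rho^{-2j}(b-a)\,\omega(b).
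\]
Apply this on $k$ equal subintervals of $[a_j,a_{j-1}]$ and let $k\to\infty$. By \eqref{aj},
\[
\omega(a_{j-1})\leq\omega(a_j)\exp\big(8\rho^{-2j}a_{j-1}\big)\leq\omega(a_j)\,e^{L/2}=\omega(a_j)\,\delta^{-1/2}.
\]
Thus $\sigma(a_j)<\delta^j$ implies $\sigma(a_{j-1})<2\delta^{j-1/2}<\delta^{j-1}$. Starting from $\sigma(a_m)=\sigma(0)=0$, we arrive at $\sigma(a_0)<1$. This contradicts $\sigma(a_0)\geq\ell(y_0)=1$.

\medskip
\emph{Minorants through the origin.} For each $i\in\{0,\dots,m+1\}$ we construct $b_i\in\mathcal{H}_M$, bounded above by a quadratic function, such that
\begin{equation}\label{bar}
b_i(0)=0,\qquad b_i(y_j)<a_j^+\quad(0\leq j\leq m+1,\ j\neq i),
\end{equation}
and such that $\nabla b_i(0)=\beta_ie_2$ with $\beta_i>0$ when $i\leq m$.

For large $K$, the functions $b_0(x)=M\|x\|^2+Kx_2$ and $b_{m+1}(x)=M\|x\|^2-Kx_1$ have these properties. Indeed, $b_{m+1}(y_0)=M<a_0$, and their values at all the other points $y_j$ in \eqref{bar} are negative.

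Let $1\leq i\leq m$, $r=3\rho^{i+1}$ and $\eta=\delta^{m+1}$. The function $\alpha(w)=w_2+\sqrt{w_2^2+\eta^2}$ is positive, smooth and convex on $\mathbb{R}^n$. Let $u(w)$ be the unique positive root of
\begin{equation}\label{root}
u\,(u+1-\|w\|^2)=\alpha(w).
\end{equation}
The number $u_0=u(0)$ satisfies $u_0(1+u_0)=\eta$, so $u_0\geq\eta/2$. With $\Theta(s)=s+\log s$, define
\[
b_i(x)=2Mr^2\big(\Theta(u(x/r))-\Theta(u_0)\big).
\]
To see that $b_i\in\mathcal{H}_M$, let $s=s(c)>0$ solve $2Mr^2(\Theta(s)-\Theta(u_0))=c$, and put
\[
F(x,c)=r^2\Big(\|w\|^2+\frac{\alpha(w)}{s}-1-s\Big),\qquad w=\frac xr.
\]
Then $F(x,b_i(x))=0$, and
\[
-\partial_cF=\frac{\alpha(w)/s+s}{2M(1+s)}.
\]
Conditions (F1) and (F2) are clear. Condition (F3) holds because $F\leq0$ implies $\alpha(w)/s\leq1+s$. Differentiating \eqref{root} gives $(2u_0+1)\nabla u(0)=e_2$, so $\nabla b_i(0)$ has the required form.

If $j>i$, then $w=y_j/r$ satisfies $\|w\|^2\leq\frac29$ and $w_2\leq-\eta$. Hence $\alpha(w)\leq\eta/2$, and
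\[
r^{-2}F(y_j,0)=\|w\|^2-(1+u_0)\Big(1-\frac{\alpha(w)}\eta\Big)\leq\frac29-\frac12<0.
\]
This means that $b_i(y_j)<0$.

If $\|w\|\geq3$, then $\alpha(w)\leq2\|w\|+1\leq\|w\|^2$. So $u(w)\leq\|w\|^2$ by \eqref{root}, and $\Theta(u(w))\leq2\|w\|^2$. Since $\Theta(u_0)\geq\log(\eta/2)\geq-(m+2)L$, we obtain the quadratic bound
\[
b_i(x)\leq4M\|x\|^2+2M(m+2)Lr^2\qquad(\|x\|\geq3r).
\]
For $j<i$ we have $r\leq3\rho^2\|y_j\|$, so this bound applies at $y_j$ and gives
\[
b_i(y_j)\leq\big(4M+18M(m+2)L\rho^4\big)\|y_j\|^2=\Big(\frac14+\frac{576}{2500}\Big)\lambda\|y_j\|^2<a_j,
\]
by \eqref{aj}. This proves \eqref{bar}. We now fix $\beta=\max\{\beta_0,\dots,\beta_m\}$.

\medskip
\emph{Proper subsets have interpolants.} Let $S$ be a proper subset of $E$. For $y\in S\setminus\{0\}$, put
\[
h_y(x)=q(x)-\frac\lambda2\|x-y\|^2.
\]
Then $h_y\in\mathcal{H}_M$, $h_y(y)=f(y)$ and $\nabla h_y(y)=2\lambda y$. Moreover $h_y<q\leq f$ on $E\setminus\{y\}$.

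If $0\in S$, choose $y_i\in E\setminus S$; in case $(b)$ we have $i\leq m$. Put $h_0=\varphi\circ b_i$, where $\varphi$ is smooth, $\varphi(0)=0$, and $\varphi'-1$ is a sum of two nonnegative bump functions. The first is centred at $0$ and gives $\varphi'(0)=\beta/\beta_i$; it is omitted if $i=m+1$. We take it so narrow that $h_0(y_j)<a_j$ whenever $j\neq i$ and $b_i(y_j)\geq0$, which \eqref{bar} permits. The second is supported in the negative half-line, to the right of all the negative numbers $b_i(y_j)$. We take it so high that $\varphi$ sends these numbers below $a_{m+1}$.

Then $h_0(0)=0$, $h_0<f$ on $S\setminus\{0\}$, and $\nabla h_0(0)=v(0)$ in case $(b)$. As $\varphi'$ is bounded, $h_0$ is bounded above by a quadratic function. Lemma \ref{glue} now provides the interpolant.
\end{proof}

\begin{remark}
Away from the origin, the data are those of the strongly convex quadratic $q$. The obstruction is a relay: the point $y_j$ slows down the sublevel sets between the levels $a_j$ and $a_{j-1}$, and no other point can replace it. The Lipschitz constants of the gradients depend on $N$ and $M$.
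\end{remark}

In particular, neither \eqref{HL} nor the gradient condition of \cite[Corollary 8]{HL} can be turned into an interpolation condition by adding inequalities of bounded size.

\begin{corollary}\label{nok}
Let $n\geq2$, $k\geq1$ and $\gamma,\theta>0$. Consider any family of conditions, each involving the values at no more than $k$ points, that hold for all $C^\infty$ functions on $\mathbb{R}^n$ with Lipschitz gradient and modulus $\gamma$. Then some finite data satisfy all these conditions and have no interpolant with modulus $\theta\gamma$. The same holds for conditions on values and gradients.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $N>k$ and $M\geq1/\theta$, and multiply the data by $\gamma/(2M)$.
\end{proof}

The assumption $n\geq2$ is needed. The next inequality reduces to \eqref{HL} when $f(x)\leq f(z)$, and it detects the obstruction in Example \ref{ex} when $\tau$ is small.

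\begin{theorem}\label{line}
Let $E\subset\mathbb{R}$ be finite and $f:E\to\mathbb{R}$. If $f$ has an extension to $\conv E$ with modulus $\gamma$, then for all $x,y,z\in E$ with $z$ strictly between $x$ and $y$, and all $r>0$,
\begin{equation}\label{three}
r^2=|z-x|^2-\frac4\gamma(f(x)-f(z))^+~\Longrightarrow~f(y)\geq f(z)+\frac\gamma4\big((r+|y-z|)^2-r^2\big).
\end{equation}
Conversely, if \eqref{three} holds, then $f$ has a continuous extension to $\mathbb{R}$ with modulus $\frac\gamma2$.
\end{theorem}

\begin{proof}
$(\Rightarrow)$: Let $h$ be the extension, and let $x'$ be the point of the segment from $z$ to $x$ at distance $r$ from $z$. By \eqref{HL2} on this segment, $h(x')\leq h(z)$. Now apply \eqref{HL} to $x'$, $z$ and $y$.

$(\Leftarrow)$: We may assume $\gamma=2$. It suffices to find, for each $z\in E$, a continuous function with modulus $1$ that equals $f$ at $z$ and does not exceed $f$ on $E$. The maximum of these functions is then the required extension.

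Normalize $z=0$ and $f(0)=0$. Let $r\geq0$ be given by $r^2=\max_{x\in E}(x^2-2f(x)^+)$, and put $b(x)=\frac12x^2+rx$. If $r=0$, then $b\leq f$ on $E$ and we are done. Otherwise we may assume, after a reflection, that the maximum is attained at a negative point. Then \eqref{three} gives $f(y)\geq b(y)$ for the points $y>0$ of $E$. For the points $x<-r$, the definition of $r$ gives $f(x)\geq\frac12(x^2-r^2)\geq b(x)$. For $-r\leq x<0$ we have $b(x)<0$. Hence $\min\{b,Kb\}$, with $K\geq1$ large, is as required.
\end{proof}

By Corollary \ref{nok}, a criterion in higher dimensions must involve arbitrarily many points. To state one, we encode a convex combination of points of $E$ as a step function $\xi:\,]0,1[\,\to E$ with finitely many steps, whose lengths are the weights. Its mean is $\overline{x}=\int_0^1\xi(u)\,du$. We always order the steps so that $\|\xi(u)-\overline{x}\|$ is nonincreasing. The criterion is
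\begin{equation}\label{J}
f(\overline{x})\leq\sup_{A}\left\{\frac1{|A|}\int_Af(\xi(u))\,du-\frac\gamma2\int_0^1\frac{\|\xi(u)-\overline{x}\|^2}{\max\{u,|A|\}}\,du\right\},
\end{equation}
where $A$ runs over the subsets of $]0,1[$ of Lebesgue measure $|A|>0$. Keeping only $A=\,]0,1[$ would give Jensen's inequality for strongly convex functions. In \eqref{J} one may average over a smaller set, but the quadratic term then grows, logarithmically as $|A|\to0$.

\begin{theorem}\label{complete}
Let $\gamma>0$.
\begin{enumerate}
\item[$(a)$] A function with modulus $\gamma$ on a convex subset $C$ of a normed space satisfies \eqref{J}, with $\frac{\gamma}{60}$ in place of $\gamma$, for every convex combination of points of $C$.
\item[$(b)$] Let $E$ be a bounded subset of an inner product space, and let $f:E\to\mathbb{R}$ be bounded below. If \eqref{J} holds for every convex combination of points of $E$ whose mean lies in $E$, then $f$ has an extension to $\conv E$ with modulus $\gamma$.
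\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we may assume $\gamma=2$.

$(a)$ Let $h$ be the function and $\varepsilon=\frac1{60}$. Normalize $\overline{x}=0$ and $h(0)=0$. The case $\xi\equiv0$ is trivial, so we exclude it. Set
\[
D(u)=\|\xi(u)\|^2,\qquad B(s)=\int_0^sD(u)\,du,\qquad g(s)=\varepsilon\int_s^1\frac{D(u)}u\,du.
\]
The function $g$ is nonincreasing. It tends to $+\infty$ at $0$, because $D$ is a positive constant near $0$. By Fubini's theorem,
\[
\int_0^sg=\varepsilon s\int_0^1\frac{D(u)}{\max\{u,s\}}\,du,\qquad\int_0^1(g-g(s))^+=\varepsilon B(s).
\]

Suppose that the assertion fails. Then $\int_Ah(\xi)\leq\int_0^{|A|}g$ for every $A$. As in the classical theory of majorization, we take $A=\{h(\xi)>g(s)\}$ and deduce
\begin{equation}\label{major}
\int_0^1(h(\xi)-g(s))^+\leq\int_0^1(g-g(s))^+=\varepsilon B(s)\qquad(0<s\leq1).
\end{equation}

Let $P$ be the convex hull of the values of $\xi$, and let $\ell$ and $\sigma$ be as in Lemma \ref{speed}. Choose $1=s_0>s_1>\cdots$ with $B(s_j)=B_j:=2^{-j}B(1)$, and put $a_j=g(s_j)$. Then $s_j\to0$, and $0=a_0<a_1<\cdots$ tends to $+\infty$. Let $k_j\in[0,+\infty]$ be the supremum of the difference quotients of $\sigma$ on $[a_j,a_{j+1}]$, and let
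\[
T=\sum_{j\geq0}k_jB_j.
\]

Take $a_j\leq a<b\leq a_{j+1}$ and $u\in I_j:=\,]s_{j+2},s_{j+1}[$. Then $b\leq g(u)$, so \eqref{slope} with $z=\xi(u)$ gives
\[
\frac{\sigma(b)-\sigma(a)}{b-a}\Big(D(u)-2(h(\xi(u))-a_j)^+\Big)\leq8\sigma(g(u))+4\ell(\xi(u))^-.
\]
Integrate over $I_j$, using $\int_{I_j}D=B_j/4$ and \eqref{major}. Then take the supremum over $a,b$ and sum over $j$. As the intervals $I_j$ are disjoint, we get
\begin{equation}\label{T}
\Big(\frac14-2\varepsilon\Big)T\leq8\int_0^1\sigma(g)+4\int_0^1\ell(\xi)^-.
\end{equation}
In particular $T$ is finite, since $\sigma$ is bounded.

On the other hand, $\sigma(c)\leq\sum_jk_j(c-a_j)^+$ for all $c\geq0$. By \eqref{major}, both $\int_0^1\sigma(g)$ and $\int_0^1\sigma(h(\xi)^+)$ are therefore at most $\varepsilon T$. The step function $\ell(\xi)$ has mean zero, and it is not identically zero because $\ell\neq0$ on the span of $P$. Hence
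\[
0<\int_0^1\ell(\xi)^-=\int_0^1\ell(\xi)^+\leq\int_0^1\sigma(h(\xi)^+)\leq\varepsilon T.
\]
So $T>0$, and \eqref{T} gives $\frac14-2\varepsilon\leq12\varepsilon$. This is false for $\varepsilon=\frac1{60}$.

\medskip
$(b)$ We construct a strongly quasiconvex function of the weights and then minimize over all weights with a given mean. The construction refines the classical fact that a convex function divided by a positive affine one is quasiconvex \cite[Section 3.4]{BV}.

Let $p$ be a finitely supported probability measure on $E$, with mean $\overline{p}$ and variance $\Var(p)=\int\|x-\overline{p}\|^2dp(x)$. Write $|\nu|$ for the mass of a measure $\nu$. For $s\geq0$, define
\begin{align*}
W(p,s)&=\inf_{o\in X}\,\max\Big\{\int\|x-o\|^2d\nu(x):0\leq\nu\leq p,\ |\nu|\leq s\Big\},\\
U(p,s)&=\int_1^\infty W(p,rs)\,\frac{dr}{r^2}.
\end{align*}
For fixed $o$ the maximum is jointly concave in $(p,s)$, and hence so is $W$. Also $W(p,0)=0$ and $0\leq W(p,s)\leq\Var(p)$, with $W(p,s)=\Var(p)$ for $s\geq1$.

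Let $0<t<1$, $p=(1-t)p_0+tp_1$ and $s=(1-t)s_0+ts_1\in\,]0,1]$. Put $\Delta=t(1-t)\|\overline{p}_1-\overline{p}_0\|^2$. Since the norm comes from an inner product,
\[
\Var(p)=(1-t)\Var(p_0)+t\Var(p_1)+\Delta.
\]
So the difference $W(p,rs)-(1-t)W(p_0,rs_0)-tW(p_1,rs_1)$, which is always nonnegative, is at least $\Delta$ when $r\geq1/s$. Integration gives
\begin{equation}\label{U}
U(p,s)\geq(1-t)U(p_0,s_0)+tU(p_1,s_1)+s\Delta.
\end{equation}

Now define
\[
\Psi(p)=\sup_{0\leq\nu\leq p,\ \nu\neq0}\frac{\int f\,d\nu-U(p,|\nu|)}{|\nu|},
\]
which is finite, and let $c=\max\{\Psi(p_0),\Psi(p_1)\}$. Every $\nu$ in this supremum has the form $\chi p$ with $0\leq\chi\leq1$. Thus $\nu=(1-t)\nu_0+t\nu_1$, where $\nu_i=\chi p_i\leq p_i$. We have $\int f\,d\nu_i-U(p_i,|\nu_i|)\leq c|\nu_i|$, also when $\nu_i=0$. By \eqref{U}, $\int f\,d\nu-U(p,|\nu|)\leq(c-\Delta)|\nu|$, so $\Psi(p)\leq c-\Delta$. Consequently, the function
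\[
H(x)=\inf\{\Psi(p):\overline{p}=x\}\in[-\infty,+\infty[
\]
satisfies \eqref{def} on $\conv E$ with $\gamma=2$.

Dirac measures show that $H\leq f$ on $E$. For the opposite inequality, let $\overline{p}\in E$, let $\xi$ be the step function of $p$, and put $D=\|\xi-\overline{p}\|^2$. As $D$ is nonincreasing, the choice $o=\overline{p}$ gives $W(p,s)\leq\int_0^{\min\{s,1\}}D$. Therefore
\[
U(p,s)\leq s\int_0^1\frac{D(u)}{\max\{u,s\}}\,du.
\]
The image under $\xi$ of Lebesgue measure on a set $A$ is a measure $\nu\leq p$ of mass $|A|$. Hence $\Psi(p)$ is at least the right-hand side of \eqref{J}, and so $\Psi(p)\geq f(\overline{p})$. This proves that $H=f$ on $E$.

Finally, choose $K$ with $\|x\|^2-K\leq f(x)$ on $E$. Then $\max\{H(x),\|x\|^2-K\}$ is a real-valued extension of $f$ with modulus $2$.
\end{proof}

Thus, in inner product spaces, no further inequality between finitely many values can improve on Theorem \ref{complete}$(a)$ by more than a universal factor in the modulus.

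\begin{corollary}
Let $f$ be defined on a finite subset $E$ of an inner product space. Let $\Gamma(f)$ be the supremum of the moduli of its extensions to $\conv E$. Let $J(f)$ be the supremum of the $\gamma>0$ for which \eqref{J} holds for all convex combinations of points of $E$ with mean in $E$. With the convention $\sup\emptyset=0$,
\[
J(f)\leq\Gamma(f)\leq60\,J(f).
\]
\end{corollary}

\begin{proof}
The first inequality is Theorem \ref{complete}$(b)$. The second is Theorem \ref{complete}$(a)$, applied to the extensions of $f$.
\end{proof}

\begin{remark}
The factor $60$ depends neither on the dimension nor on the number of points. We do not claim that it, or the factor $2$ in Theorem \ref{line}, is optimal.
\end{remark}

\end{document}
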